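# INTEGRAL FUNCTIONALS OF CONDITIONAL DENSITIES AT FIXED POINTS: MULTIPLE WINDOW APPROACH

Claude

*Autonomous unpublished manuscript*

Let $f(\cdot|x)$ be the conditional density of an $m$-dimensional response given a $d$-dimensional covariate. We study the minimax risk for $\int\varphi(f(y|x_1),\dots,f(y|x_p))\,dy$, where $\varphi$ is any continuous function. The variables range over cubes, the densities are bounded away from zero and infinity, and $f$ has known Hölder smoothness $\beta$ in $x$ and $s$ in $y$, with a sufficiently large Hölder constant. We bound the risk from both sides by moduli of smoothness of $\varphi$. This gives the polynomial exponent of the risk for every nonaffine $\varphi$, and the exact order $n^{-\beta/(2\beta+d)}+n^{-4/(4+2d/\beta+m/s)}$ if also $\varphi\in C^4$. Up to an arbitrarily small power of the sample size, the conditional problem is as hard as the hardest of a family of local i.i.d. problems, one for each window size. For $p=1$ and nonaffine $\varphi\in C^4$, using the responses of one nonrandom window costs a power of $n$ if $s<m/4$. If $s\le m/(4+2d/\beta)$, an order of $\log\log n$ such windows is necessary, and for $\beta\le1$ it is sufficient.

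*Key words and phrases.* Conditional entropy, regression functionals, minimax rate, modulus of smoothness, Poisson process.

## 1. Introduction

The usual way to estimate a feature of the law of $Y$ given $X=x$ is to apply an unconditional procedure to the responses whose covariates fall in a window around $x$. Falk and Reiss (1992) turned this into a general method for parameters $T(F(\cdot|x_1),\dots,F(\cdot|x_p))$. They showed that the responses in small windows are close, in Hellinger distance, to independent Poisson samples from the conditional laws. Results for i.i.d. observations then carry over. Recent approximation rates of this kind are given by Bugni, Canay and Kim (2026).

For means, quantiles and U-statistics with a fixed kernel, the method leads to the familiar regression rates. It leaves open whether anything is lost in the reduction, and which unconditional problem, if any, has the same difficulty as the conditional one. We answer these questions for the functionals

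$$T=\int\varphi\big(f(y|x_1),\dots,f(y|x_p)\big)\,dy. \tag{1.1}$$

They include the entropy of a conditional law and the usual distances and divergences between two conditional laws.

We work on cubes, with densities bounded away from zero and infinity, and with a sufficiently large Hölder ball of smoothness $\beta$ in $x$ and $s$ in $y$. Put

$$a=\frac d\beta,\qquad b=\frac ms,\qquad \rho_j=n^{-1/(2+a+b-b/j)},\quad j=1,2,\dots,\infty .$$

The main theorem says that the minimax risk is governed by the numbers $\omega_j(\rho_j)$, where $\omega_j$ is the $j$th modulus of smoothness of $\varphi$. If $\varphi$ is not affine and has Hölder index $\gamma\in[0,\infty]$, the best polynomial rate has exponent

$$\min\Big\{\frac1{2+a},\ \frac4{4+2a+b},\ \frac\gamma{2+a+b}\Big\}. \tag{1.2}$$

The theorem also identifies the right unconditional counterpart. A window of radius $h$ corresponds to $nh^d$ i.i.d. observations from a density that is known to within $h^\beta$. The conditional problem is essentially as hard as the hardest of these problems. To attain this bound one must in general combine many windows. For smooth nonaffine $\varphi$, $p=1$ and $b\ge4+2a$, every fixed number of windows loses a power of $n$.

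In the unconditional case, the rates for smooth integrands and their elbow at $s=m/4$ go back to Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Particular nonsmooth integrands were treated by Lepski, Nemirovski and Spokoiny (1999) and by Han, Jiao, Weissman and Wu (2020). Polyanskiy and Wu (2019) give a dual description of the risk for separable functionals in product models.

In the conditional case, $\rho_\infty$ is the rate for the density $f(\cdot|x)$ itself [Bertin, Lacour and Rivoirard (2016)]. First-order bias corrections are developed by Chernozhukov, Newey and Syrgkanis (2024); for (1.1), such a correction leaves a remainder of order $\rho_\infty^2$. The closest result we know is that of Kennedy, Balakrishnan, Robins and Wasserman (2024). For a different parameter, the conditional treatment effect, they found a rate with the same algebraic form as the first two terms of (1.2).

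Several tools are borrowed. Expansion around a pilot estimator comes from the work on smooth integrands cited above, and moment matching from Lepski, Nemirovski and Spokoiny. Our selection of products of increments is related to the truncated higher-order influence functions of Robins, Li, Tchetgen and van der Vaart (2008), and to the multi-index Monte Carlo method of Haji-Ali, Nobile and Tempone (2016). We do not determine subpolynomial factors for general nonsmooth $\varphi$, and our estimators use $\beta$ and $s$.

Section 2 contains the main theorem. Section 3 counts the windows that are needed. Section 4 gives a normal limit theorem and examples, including a test for the equality of two conditional laws.

## 2. Local unconditional models and the minimax risk

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times[0,1]^m$. Fix distinct points $x_1,\dots,x_p\in[0,1]^d$, numbers $\beta,s>0$, and an interval $I=[A,B]$ with $0<A<1<B$. We write $|\cdot|$ for the maximum norm.

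Let $\mathcal H$ be the set of densities on $[0,1]^m$ with values in $I$ whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. The model consists of the laws with the following properties. The covariate has an unknown density between $1/L$ and $L$. The conditional density takes values in $I$, and $f_v:=f(\cdot|x_v)\in\mathcal H$. Finally, for every $v$ and $y$ there is a polynomial $P_{v,y}$ of degree less than $\beta$ such that

$$|f(y|x)-P_{v,y}(x)|\le L|x-x_v|^\beta,\qquad x\in[0,1]^d. \tag{2.1}$$

We assume that $L$ exceeds a constant depending on $A,B,\beta,s,d,m$ and the points. This allows the densities to reach all values in $I$.

Let $\varphi:I^p\to\mathbb R$ be continuous. Write $\mathbf f=(f_1,\dots,f_p)$ and $T(\mathbf f)=\int\varphi(\mathbf f(y))\,dy$, and let

$$R_n=\inf_{\hat T}\sup E|\hat T-T(\mathbf f)|$$

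be the minimax risk over the model. Adding an affine function to $\varphi$ changes $T$ by a known constant. We therefore normalize $\varphi$ to vanish at the vertex $(A,\dots,A)$ and at its $p$ neighboring vertices. Put $\Delta_z\varphi(t)=\varphi(t+z)-\varphi(t)$ and

$$\omega_j(u)=\max\{|\Delta_z^j\varphi(t)|:\ |z|\le u,\ t\in I^p,\ t+jz\in I^p\}.$$

We shall often use the elementary inequality

$$\omega_j(\lambda u)\le(1+\lambda)^j\omega_j(u). \tag{2.2}$$

In the unconditional problems one observes $k$ independent draws from each of $f_1,\dots,f_p$. Define

$$r(k,\varepsilon)=\sup_{\mathbf f^0\in\mathcal H^p}\ \inf_{\hat T}\ \sup_{\mathbf f\in\mathcal H^p,\ \|\mathbf f-\mathbf f^0\|_\infty\le\varepsilon}E|\hat T-T(\mathbf f)|,
\qquad
R_n^*=\sup_{0<\varepsilon\le1}r(\lceil n\varepsilon^a\rceil,\varepsilon).$$

With $q=2+a+b$ and $q_j=q-b/j$, we have $\rho_j=n^{-1/q_j}$ and $\rho_1\le\rho_2\le\dots\le\rho_\infty=n^{-1/q}$.

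**THEOREM 1.** *For every integer $J\ge2$ there are constants $c,C>0$, depending neither on $n$ nor on $\varphi$, such that*

$$c\max_{j\le J}\omega_j(\rho_j)\ \le\ R_n^*\ \le\ 2R_n\ \le\ C\Big(\max_{j<J}\omega_j(\rho_j)+\omega_J(\rho_\infty)\Big).$$

The two ends differ only in the argument of the last modulus, and $q_J\to q$ as $J\to\infty$.

**COROLLARY 1.** *Suppose that $\varphi$ is not affine.*

(i) *If $\varphi\in C^4(I^p)$, then $R_n\asymp R_n^*\asymp\rho_1+\rho_2^2$.*

(ii) *Let $\gamma=\sup\{\gamma'\ge0:\varphi\in C^{\gamma'}(I^p)\}$. Then $-\limsup_n\log R_n/\log n$ equals* (1.2).

(iii) *For every $\delta\in(0,1)$ we have $R_n^*/2\le R_n\le C_\delta R^*_{\lfloor n^{1-\delta}\rfloor}$, with $C_\delta$ independent of $\varphi$.*

**REMARKS.** (i) The design density need not be continuous, and the points may lie on the boundary. The upper bound uses neither $A>0$ nor the largeness of $L$. The lower bounds hold already for the uniform design.

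(ii) The bounds by moduli also hold for ordinary i.i.d. sampling, with $a=0$. The only change is that, for $j=1$, the telescoping sum in Lemma 2 is bounded directly by Lemma 1. We have not seen this unconditional statement for general $\varphi$ either.

The upper bound rests on two lemmas. Split the data into $J$ subsamples of size $\lfloor n/J\rfloor$, numbered $0,\dots,J-1$. Put $\varepsilon_\ell=2^{-\ell}\rho_\infty$, and let $\ell^*$ be the largest $\ell$ with $\varepsilon_\ell\ge\rho_1$.

**LEMMA 1.** *There is an event $\mathcal E$, determined by the covariates, with $P(\mathcal E^c)\le C\exp(-n^c)$ and with the following property. For each subsample and each $v$ there are estimators $\hat f_\ell$, $0\le\ell\le\ell^*$, which satisfy on $\mathcal E$, conditionally on the covariates:*

(a) $\|E\hat f_\ell-f_v\|_\infty\le C\varepsilon_\ell$.

(b) *For $\ell'\le\ell$, the function $|\operatorname{Cov}(\hat f_\ell(y),\hat f_{\ell'}(y'))|$ is at most $C/(n\varepsilon_\ell^{a+b})$. Its integral in either variable is at most $C/(n\varepsilon_\ell^a)$.*

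(c) $\sup_yE|\hat f_0(y)-f_v(y)|^k\le C_k\rho_\infty^k$ *for every $k\ge1$.*

**PROOF.** Let $h=\varepsilon_\ell^{1/\beta}$. Let $W_i$ be the weights that evaluate at $x_v$ the least squares polynomial of degree less than $\beta$ on the window $|x-x_v|\le h$, as in Stone (1980).

The rescaled window contains a cube of side $1/2$. Hence the expected Gram matrix of the rescaled monomials, divided by $nh^d$, has eigenvalues between two positive constants. Moreover, $nh^d=n\varepsilon_\ell^a\ge\rho_1^{-2}$. By Bernstein's inequality, the empirical Gram matrices have the same property at all levels, outside an event of the stated probability. The weights then reproduce polynomials of degree less than $\beta$, and

$$\max_i|W_i|\le C/(n\varepsilon_\ell^a),\qquad\sum_i|W_i|\le C. \tag{2.3}$$

Divide $[0,1]^m$ into $\lceil\varepsilon_\ell^{-1/s}\rceil^m$ equal cubes. Let $\Pi_\ell(y,y')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $s$. It is symmetric and satisfies

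$$|\Pi_\ell|\le C\varepsilon_\ell^{-b},\qquad \int|\Pi_\ell(y,y')|\,dy'\le C,\qquad \|\Pi_\ell f_v-f_v\|_\infty\le C\varepsilon_\ell .$$

Set $\hat f_\ell(y)=\sum_iW_i\Pi_\ell(y,Y_i)$. By (2.1) and (2.3), $\sum_iW_if(y|X_i)=f_v(y)+O(\varepsilon_\ell)$ uniformly in $y$. This proves (a).

If $W_i'$ are the weights at level $\ell'$, the function in (b) is at most

$$C\sum_i|W_iW_i'|\Big(1+\int|\Pi_\ell(y,u)\Pi_{\ell'}(y',u)|\,du\Big).$$

Both assertions of (b) follow. At level $0$, the summands and the total variance are bounded by $C/(n\rho_\infty^{a+b})=C\rho_\infty^2$. Bernstein's inequality and (a) give (c). □

Let $\tilde{\mathbf f}=(\tilde f_1,\dots,\tilde f_p)$ consist of the level $0$ estimators from subsample $0$, truncated to take values in $I$. It still satisfies (c).

**LEMMA 2.** *Let $1\le j<J$ and $v_1,\dots,v_j\le p$. Let $w$ be a function determined by subsample $0$, with $|w|\le1$. Then*

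$$Q=\int w\prod_{i=1}^j(f_{v_i}-\tilde f_{v_i})$$

*has an estimator $\hat Q$ with $E[|\hat Q-Q|1_{\mathcal E}]\le C\rho_j^j$.*

**PROOF.** Work on $\mathcal E$, conditionally on all covariates and on subsample $0$. Let $\hat f_{i,\ell}$ be the estimator of $f_{v_i}$ from subsample $i$. Define

$$\hat D_{i,0}=\hat f_{i,0}-\tilde f_{v_i},\qquad \hat D_{i,\ell}=\hat f_{i,\ell}-\hat f_{i,\ell-1}\quad(1\le\ell\le\ell^*),$$

and let $D_{i,\ell}=E\hat D_{i,\ell}$. Put $D_{i,\ell^*+1}=f_{v_i}-E\hat f_{i,\ell^*}$, and $D_{i,\ell}=0$ for larger $\ell$. With $Z=1+|\tilde{\mathbf f}-\mathbf f|/\rho_\infty$, we have $|D_{i,\ell}|\le C\varepsilon_\ell Z$ and

$$Q=\sum_{\boldsymbol\ell\in\mathbb N_0^j}\int w\prod_iD_{i,\ell_i}.$$

For a multi-index $\boldsymbol\ell$, write $S=\sum_i\ell_i$, $\bar\ell=\max_i\ell_i$ and $G(\boldsymbol\ell)=2^{qS-b\bar\ell}\rho_\infty^b$. Our estimator is

$$\hat Q=\sum_{\boldsymbol\ell:\,G(\boldsymbol\ell)\le1}\int w\prod_i\hat D_{i,\ell_i}. \tag{2.4}$$

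It is well defined: $G(\boldsymbol\ell)\le1$ implies $2^{q_1\bar\ell}\le\rho_\infty^{-b}$, which is equivalent to $\varepsilon_{\bar\ell}\ge\rho_1$.

An omitted multi-index contributes an error of at most $C\rho_\infty^j2^{-S}\|Z^j\|_2$.

For a retained multi-index, put $N_i=\hat D_{i,\ell_i}-D_{i,\ell_i}$. These random functions are independent and centered. The error is the sum, over nonempty $H\subset\{1,\dots,j\}$, of

$$\int F_H\prod_{i\in H}N_i,\qquad F_H=w\prod_{i\notin H}D_{i,\ell_i}.$$

The second moment of this term is $\iint F_H(y)F_H(y')\prod_{i\in H}\Gamma_i(y,y')\,dy\,dy'$, where $\Gamma_i$ is the covariance function of $N_i$. Apply the integral bound of Lemma 1(b) to a factor of largest level, and the uniform bound to the other factors. Since $1/(n\varepsilon_\ell^{a+b})=\varepsilon_\ell^22^{q\ell}$, Schur's test bounds the second moment by

$$C\|Z^j\|_2^2\,(\rho_\infty^j2^{-S})^2\;2^{\,q\sum_{i\in H}\ell_i-b\max_{i\in H}\ell_i}\rho_\infty^b .$$

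Because $q>b$, the last exponent does not decrease when $H$ is enlarged. Also, $E\|Z^j\|_2\le C$ by Lemma 1(c). Therefore

$$E[|\hat Q-Q|1_{\mathcal E}]\le C\sum_{\boldsymbol\ell}\rho_\infty^j2^{-S}\min\{1,G(\boldsymbol\ell)^{1/2}\}. \tag{2.5}$$

It remains to sum this series. Let $e=j\bar\ell-S\in\mathbb N_0$, and define

$$S_e=\frac b{q_j}\Big(\log_2\frac1{\rho_\infty}+\frac ej\Big).$$

Then $G(\boldsymbol\ell)=2^{q_j(S-S_e)}$. Moreover, $\rho_\infty^j2^{-S_0}=\rho_j^j$, because $jq_j+b=jq$. Since $q_j>2$, the summand in (2.5) is at most

$$\rho_j^j\,2^{-c(e+|S-S_e|)}. \tag{2.6}$$

The pair $(S,e)$ determines $\bar\ell$, and $\sum_i(\bar\ell-\ell_i)=e$. So at most $(e+1)^{j-1}$ multi-indices share a given pair. Summing (2.6) over $S$ and then over $e$ proves the lemma. □

For the lower bounds we use two standard facts. Suppose that two priors give data distributions at variational distance at most $1/2$, and that $E|T-\tau_\iota|\le\delta$ under prior $\iota\in\{0,1\}$. Then every estimator has maximal risk at least

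$$|\tau_1-\tau_0|/4-\delta. \tag{2.7}$$

Next, samples of size $k$ may be replaced by Poisson samples of mean size $Ck$. For a suitable $C$, all their sizes are at least $k$ with probability at least $1/2$, and this probability does not depend on the parameter. Hence the variational distance for the fixed sizes is at most twice that for the Poisson samples.

**LEMMA 3.** *Let $\nu$ be a finite measure. For bounded $u>-1$, let $Q_u$ be the law of the Poisson process with intensity $(1+u)\nu$. Let $\pi_0,\pi_1$ be finitely supported priors on $u$, with $\pi_0\{0\}=\alpha>0$. Then*

$$\chi^2\Big(\int Q_u\,d\pi_1,\int Q_u\,d\pi_0\Big)\le\frac1\alpha\sum_{l\ge1}\frac1{l!}\Big\|\int u^{\otimes l}\,d(\pi_1-\pi_0)\Big\|^2_{L^2(\nu^l)}.$$

**PROOF.** The likelihood ratios $\Lambda_u=dQ_u/dQ_0$ satisfy $E_0\Lambda_u\Lambda_{u'}=\exp\langle u,u'\rangle$. Expanding the exponential shows that the series equals $E_0(\int\Lambda_u\,d(\pi_1-\pi_0))^2$. Finally, $\int\Lambda_u\,d\pi_0\ge\alpha$. □

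**LEMMA 4.** *If $0<\varepsilon\le1$ and $k\varepsilon^{2+b-b/j}\le2$, then $r(k,\varepsilon)\ge c_j\omega_j(\varepsilon)$.*

**PROOF.** Fix congruent cubes $U,U'\subset[0,1]^m$ and smooth nonnegative functions $\chi,\chi',\chi_0$ with disjoint supports. We require that $\chi,\chi'\le1$, that $\chi=1$ on $U$ and $\chi'=1$ on $U'$, and that $\int\chi_0=1$. For an $\mathbb R^p$-valued function $F$ carried by the supports of $\chi$ and $\chi'$, put

$$[F]=\mathbf 1+F-\chi_0\int F.$$

Take these two supports small enough. Then $[F]$ is a vector of densities with values in $I$ whenever $\mathbf 1+F$ takes values in $I^p$.

Let $\psi$ be smooth and supported inside the unit cube, with $0\le\psi\le1$ and $\psi=1$ on a set of measure at least $3/4$. Subscripts denote copies of $\psi$ rescaled to other cubes. The constant $\theta>0$ will be taken small, depending on $j$ but not on $\varphi$.

*The case $j=1$.* Let $\omega^*$ be the maximum of $|\Delta_z\varphi(t)-\Delta_z\varphi(t')|$ over admissible $t,t'$ and $|z|\le\theta\varepsilon$, and take a maximizing triple. With $F=(t-\mathbf 1)\chi+(t'-\mathbf 1)\chi'$, compare $[F+z\psi_U]$ and $[F+z\psi_{U'}]$.

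Both lie in $\mathcal H^p$, at distance at most $\varepsilon$. The squared Hellinger distance between the samples is at most $Ck\theta^2\varepsilon^2\le C\theta^2$. The values of $T$ differ by

$$\operatorname{vol}(U)\,\Big|\int\{\Delta_{z\psi(y)}\varphi(t)-\Delta_{z\psi(y)}\varphi(t')\}\,dy\Big|\ge\operatorname{vol}(U)\Big(\frac34-\frac14\Big)\omega^*.$$

Thus $r(k,\varepsilon)\ge c\omega^*$.

We now compare $\omega^*$ with $\omega_1$. Fix a coordinate direction, and let $W$ be the largest absolute increment of $\varphi$ over a step of length at most $\theta\varepsilon\le(B-A)/2$ in that direction. Divide the corresponding edge at $(A,\dots,A)$ into $N\ge2$ steps of the maximizing length and one shorter step. By the normalization of $\varphi$, the increments along the edge sum to zero. Each of the first $N$ is within $\omega^*$ of the maximizing increment. Hence $NW\le N\omega^*+W$, and so $W\le2\omega^*$. It follows that $\omega_1(\theta\varepsilon)\le2p\omega^*$, and (2.2) completes this case.

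*The case $j\ge2$.* Let $(t,z)$ attain $\omega_j(\theta\varepsilon)$. Divide $U$ into $M=\lceil\varepsilon^{-1/s}\rceil^m\asymp\varepsilon^{-b}$ equal cells, and set

$$\mathbf f^\xi=\Big[(t-\mathbf 1)\chi+z\sum_{i=1}^M\xi_i\psi_i\Big],\qquad\xi_i\in\{0,\dots,j\}.$$

For small $\theta$, these vectors lie in $\mathcal H^p$ and within $\varepsilon$ of $[(t-\mathbf 1)\chi]$. Under both priors the $\xi_i$ are i.i.d. Prior $0$ puts mass $2^{1-j}\binom jl$ on each even $l$, and prior $1$ does so on each odd $l$. The first $j-1$ moments agree, and the common mean is $j/2$.

Pass to Poisson samples. On the support of $\chi_0$, the intensity depends on $\xi$ only through the average $\bar\xi$. Replacing $\bar\xi$ there by $j/2$ costs an expected squared Hellinger distance of at most $Ck\theta^2\varepsilon^2/M\le C\theta^2$. Here we use that the squared Hellinger distance of two Poisson processes is at most that of their intensities [Falk and Reiss (1992), Lemma 2].

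After this replacement the cells are independent. On the $p$ copies of cell $i$, the relative perturbation of the intensity is $\xi_iu$, where

$$\|u\|^2\le Ck\theta^2\varepsilon^{2+b}\le C\theta^2\varepsilon^{b/j}.$$

By Lemma 3, the $\chi^2$-divergence in one cell is at most $C\|u\|^{2j}\le C\theta^{2j}\varepsilon^b$. For all cells together it is at most $\exp(C\theta^{2j})-1$. So (2.7) applies when $\theta$ is small.

We have

$$T(\mathbf f^\xi)=\text{const}+\frac{\operatorname{vol}(U)}M\sum_i\int\varphi(t+\xi_iz\psi(y))\,dy+H(\bar\xi),$$

where $H(\bar\xi)$ is the integral over the support of $\chi_0$. Define $\tau_\iota$ by replacing the sum by its mean under prior $\iota$, and $H(\bar\xi)$ by $H(j/2)$. Then

$$|\tau_1-\tau_0|=2^{1-j}\operatorname{vol}(U)\Big|\int\Delta^j_{z\psi(y)}\varphi(t)\,dy\Big|\ge2^{-j}\operatorname{vol}(U)\,\omega_j(\theta\varepsilon).$$

Put $\varepsilon'=\varepsilon^{1+b/2}$. By (2.2),

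$$E|T-\tau_\iota|\le M^{-1/2}\omega_1(j\varepsilon)+E\,\omega_1(C\varepsilon|\bar\xi-j/2|)\le C\omega_1(\varepsilon').$$

Since $k\varepsilon'^2\le2$, the first case gives $\omega_1(\varepsilon')\le Cr(k,\varepsilon')\le Cr(k,\varepsilon)$. Now (2.7) yields $\omega_j(\theta\varepsilon)\le Cr(k,\varepsilon)$, and (2.2) completes the proof. □

**PROOF OF THEOREM 1.** The first inequality is Lemma 4 with $\varepsilon=\rho_j$ and $k=\lceil n\rho_j^a\rceil\le2n\rho_j^a$.

For the second, let $X$ be uniform. Fix a smooth partition of unity $(\vartheta_v)$ with $\vartheta_v=1$ near $x_v$. Let $\kappa:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1$. Given $\mathbf f,\mathbf f^0\in\mathcal H^p$ with $\|\mathbf f-\mathbf f^0\|_\infty\le\varepsilon$, put $h=c_1\varepsilon^{1/\beta}$ and

$$f(y|x)=\sum_v\vartheta_v(x)f_v^0(y)+\sum_v\kappa\Big(\frac{x-x_v}h\Big)(f_v-f_v^0)(y).$$

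For a small constant $c_1$, this is a convex combination of the $f_v^0$ and the $f_v$. It equals $f_v$ for $|x-x_v|\le h/4$, and it is within $\varepsilon$ of $f_v$ on a fixed neighborhood of $x_v$. So it satisfies (2.1) when $L$ is large.

Someone who knows $\mathbf f^0$ can generate the regression sample by first choosing the covariates and the mixture components. The expected number of draws needed from the unknown densities is at most $pn(2h)^d\le n\varepsilon^a/2$. Condition the first step on needing at most $\lceil n\varepsilon^a\rceil$ such draws. This event does not involve $\mathbf f$ and has probability at least $1/2$. Any regression estimator thus gives an estimator in the local problem with at most twice its risk. Hence $R_n^*\le2R_n$.

For the last inequality, note that $\|\varphi\|_\infty\le C\omega_1(\rho_1)/\rho_1$. We may therefore use the estimator $0$ on $\mathcal E^c$, and also for bounded $n$.

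Write $|\cdot|_j$ for the largest supremum norm of a derivative of order $j$. By Johnen and Scherer (1977), for every $j\ge1$ and $0<u\le1$ there is $\varphi_{j,u}\in W^j_\infty(I^p)$ with

$$\|\varphi-\varphi_{j,u}\|_\infty+u^j|\varphi_{j,u}|_j\le C\omega_j(u). \tag{2.8}$$

Let $\tilde\varphi=\varphi_{J,\rho_\infty}$. We claim that

$$\rho_j^j|\tilde\varphi|_j\le C\{\omega_j(\rho_j)+\omega_J(\rho_\infty)\},\qquad 1\le j<J. \tag{2.9}$$

Fix $t$ and a subcube of $I^p$ of side $\rho_j$ containing $t$. Let $P$ be the Taylor polynomial at $t$ of $\varphi_{j,\rho_j}$, of degree $j-1$. Let $\tilde P$ be that of $\tilde\varphi$, of degree $J-1$. By (2.8), $|\tilde P-P|$ is bounded on the subcube by the right side of (2.9). The derivatives of order $j$ of $\tilde P-P$ at $t$ are those of $\tilde\varphi$. Markov's inequality for polynomials now gives (2.9).

Taylor's formula yields

$$T(\mathbf f)=\int\tilde\varphi(\tilde{\mathbf f})+\sum_{j=1}^{J-1}\frac1{j!}\sum_{v_1,\dots,v_j}\int\partial_{v_1}\cdots\partial_{v_j}\tilde\varphi(\tilde{\mathbf f})\prod_{i=1}^j(f_{v_i}-\tilde f_{v_i})+\mathrm{Rem}. \tag{2.10}$$

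By (2.8) and Lemma 1(c), $E[|\mathrm{Rem}|1_{\mathcal E}]\le C\omega_J(\rho_\infty)$. The first integral is observable. Estimate each of the others by Lemma 2. The terms of order $j$ then have expected error at most $C|\tilde\varphi|_j\rho_j^j$, and (2.9) completes the proof. □

**PROOF OF COROLLARY 1.** For $j>2$, the difference $j/q_j-2/q_2$ has the sign of $(j-2)\{2qj-b(j+2)\}$, which is positive. Also $4/q>2/q_2$. Hence

$$\rho_j^j\le n^{-c}\rho_2^2\quad(j>2),\qquad\rho_\infty^4\le n^{-c}\rho_2^2. \tag{2.11}$$

Since $\varphi$ is not affine, (2.2) gives $\omega_1(u)\ge cu$ and $\omega_2(u)\ge cu^2$ for $u\le1$. Thus $R_n^*\ge c(\rho_1+\rho_2^2)$. Taking $J=4$ proves (i).

If $\varphi\in C^{\gamma'}$, then $\omega_j(u)\le Cu^{\min(j,\gamma')}$. Taking $J>\gamma'$ gives $R_n\le C(\rho_1+\rho_2^2+\rho_\infty^{\gamma'})$. Now let $\gamma<\gamma''<J$. By the characterization of Hölder spaces through differences, $\omega_J(u)/u^{\gamma''}$ is unbounded as $u\to0$. Hence $R_n\ge\rho_J^{\gamma''}$ for infinitely many $n$. Letting $J\to\infty$ and $\gamma''\downarrow\gamma$ proves (ii).

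For (iii), choose $J$ with $(1-\delta)/q_J\le1/q$. Then $\rho_J$ at sample size $\lfloor n^{1-\delta}\rfloor$ is at least $\rho_\infty$ at sample size $n$, and Theorem 1 applies. □

## 3. Restriction to few windows

In this section $p=1$, and $\varphi\in C^4(I)$ is fixed and not affine. Constants may depend on $\varphi$. A window is a set $\{|x-x_1|\le h\}$ whose radius is nonrandom but may depend on $n$.

The marginal point process of Falk and Reiss retains only the responses in one window. More generally, call an estimator a *$K$-window estimator* if it uses all the responses, but knows of each covariate only which of $K$ windows contain it. Let $R_{n,K}$ be the minimax risk among such estimators, with the best choice of radii.

**THEOREM 2.** (i) *If $s<m/4$, every estimator based only on the responses in one window has maximal risk at least $cn^{-1/(1+a+b/4)}$. This exceeds $R_n$ by a power of $n$.*

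(ii) *If $s\le m/(4+2a)$ and $\lambda=1+b/a$, then for all $n$ and $K$,*

$$R_{n,K}\ge c\,n^{c\lambda^{-K}}R_n .$$

*In particular, $R_{n,K}=O(R_n)$ requires $K\ge\log\log n/\log\lambda-O(1)$.*

(iii) *If $\beta\le1$, then $R_{n,K}=O(R_n)$ for some $K=O(\log\log n)$.*

**REMARK.** For $\beta>1$, the proof of (iii) shows that $O(\log\log n)$ bandwidths suffice when local polynomial weights are allowed.

**PROOF OF THEOREM 2.** For the lower bounds, let $X$ be uniform and use the notation of Lemma 4. For $0\le h'\le h/4$ and $h\le1$, choose a smooth function $\kappa_{h,h'}$, bounded uniformly in $h$ and $h'$, with these properties. It equals $1$ for $|x-x_1|\le h/4$, it vanishes for $|x-x_1|\ge h$, and it has integral zero over the shell $\{x\in[0,1]^d:h'<|x-x_1|\le h\}$.

(i) Let $h\le1$ be the radius. Choose $t,t'\in(A,B)$ with $\varphi'(t)\ne\varphi'(t')$, and put $f^0=[(t-1)\chi+(t'-1)\chi']$. For small $\theta$, both $f^0(y)$ and

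$$f^0(y)+\theta h^\beta\kappa_{h,0}(x)(\psi_U-\psi_{U'})(y)$$

belong to the model. They give the same law for the responses in the window, while their values of $T$ differ by at least $ch^\beta$.

Next, take conditional densities that do not depend on $x$. With probability at least $1/2$, the window contains at most $k=\lceil2^{d+1}nh^d\rceil$ observations. Lemma 4 with $j=2$ and $\varepsilon=k^{-1/(2+b/2)}$ then bounds the risk below by $ck^{-4/(4+b)}$.

The larger of the two bounds is at least $cn^{-1/(1+a+b/4)}$. For $b>4$, the number $1+a+b/4$ exceeds both $2+a$ and $1+a/2+b/4$. Corollary 1(i) gives the comparison with $R_n$.

(ii) Here $R_n\asymp\rho_2^2$. Put $D=c_0\lambda^{-K}\log_2n$, with a small constant $c_0$. We shall prove $R_{n,K}\ge c2^D\rho_2^2$. Since $R_{n,K}\ge R_n$, we may assume that $n$ is large and $D\ge2\beta$.

Add the window of radius $h_0=\rho_2^{1/\beta}$, and reveal all covariates outside it. Let $h_0>h_1>\dots>h_{K'}>0$, with $K'\le K$, be the radii that remain relevant, and put $h_{K'+1}=0$. Write $h_k^\beta=2^{-\zeta_k}\rho_2$, so that $\zeta_0=0$ and $\zeta_{K'+1}=\infty$. Let $k$ be the first index with

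$$\zeta_{k+1}\ge\lambda\zeta_k+qD/a. \tag{3.1}$$

Then $h_{k+1}\le h_k/4$. The failure of (3.1) at the earlier indices gives $\zeta_k\le q\lambda^KD/b$. Consequently,

$$\varepsilon:=2^{\zeta_k+D}\rho_2\le n^{c_0(1+q/b)}\rho_2 .$$

Choose $c_0$ so small that $\varepsilon\le\rho_\infty$ and $\varepsilon^{2+b/2}=o(\rho_2^2)$.

Fix $t\in(A,B)$ with $\varphi''(t)\ne0$. Let $\bar\psi\ne0$ be smooth and supported inside the unit cube, with $\int\bar\psi=0$. Place copies $\bar\psi_i$ on $M\asymp\varepsilon^{-b}$ equal cells of $U$. Let the $\xi_i$ be independent and uniform on $\{-1,0,1\}$. Under prior $\iota\in\{0,1\}$, set

$$f(y|x)=[(t-1)\chi](y)+\theta\Big\{\varepsilon\,\kappa\Big(\frac{x-x_1}{\varepsilon^{1/\beta}}\Big)+\iota\,h_k^\beta\,\kappa_{h_k,h_{k+1}}(x)\Big\}\sum_i\xi_i\bar\psi_i(y).$$

Since $h_k^\beta\le\varepsilon$, these densities belong to the model for small $\theta$.

At $x_1$ the perturbation has amplitude $\theta(\varepsilon+\iota h_k^\beta)$. The derivative of $\alpha\mapsto E\int\varphi(t+\alpha\xi_1\bar\psi)$ is $\frac23\alpha\varphi''(t)\int\bar\psi^2+O(\alpha^2)$. So the two prior means of $T$ differ by at least

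$$c\theta^2\varepsilon h_k^\beta=c\theta^22^D\rho_2^2 .$$

Because $\int\bar\psi=0$, the prior standard deviations are $O(\varepsilon^2M^{-1/2})=o(\rho_2^2)$.

Now Poissonize the data available to the estimator. For responses in cell $i$, the relative perturbation of the intensity is $\xi_iu_\iota$. The function $u_\iota$ is obtained by averaging over covariate values that the estimator cannot distinguish. By the choice of $\kappa_{h_k,h_{k+1}}$, the difference $u_1-u_0$ vanishes outside the window of radius $h_{k+1}$. Hence

$$\|u_\iota\|^2\le C\theta^2n\varepsilon^q\le C\theta^2,\qquad\|u_1-u_0\|^2\le C\theta^2nh_{k+1}^dh_k^{2\beta}\varepsilon^b .$$

In Lemma 3 the odd terms vanish, and $\|u_1^{\otimes l}-u_0^{\otimes l}\|\le l\max_\iota\|u_\iota\|^{l-1}\|u_1-u_0\|$. The sum of the $\chi^2$-divergences over the cells is therefore at most

$$C\theta^4n^2\varepsilon^qh_k^{2\beta}h_{k+1}^d=C\theta^4\,2^{(a+b)\zeta_k+qD-a\zeta_{k+1}}\le C\theta^4 .$$

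We have used $n^2\rho_2^{q+2+a}=1$ and (3.1). For small $\theta$, (2.7) proves (ii).

(iii) If $\beta\le1$, the weights in Lemma 1 are equal within each window and subsample. Each level thus requires one window, and it suffices to reduce the number of levels.

Define $\ell^\circ$ by $2^{-\ell^\circ}\rho_\infty=\rho_2$, and let $\theta>0$ be small. Starting from $\ell^*$, pass repeatedly from $\ell$ to

$$\ell^-=\max\{0,\ \ell-1-\lfloor\theta|\ell-\ell^\circ|\rfloor\},$$

until $0$ is reached. The distance to $\ell^\circ$ first shrinks and then grows geometrically. So $O(\log\log n)$ levels are visited.

Use only these levels in Lemma 2, with $\hat D_{i,\ell}=\hat f_{i,\ell}-\hat f_{i,\ell^-}$. The covariance bounds are unchanged. The bound on $D_{i,\ell}$ is multiplied by at most $2^{1+\theta|\ell-\ell^\circ|}$. Hence (2.6) is multiplied by at most $C2^{\theta\sum_i|\ell_i-\ell^\circ|}$. Apply (2.10) with $J=4$ and $\tilde\varphi=\varphi$.

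For $j=1$, the sum (2.4) telescopes and the estimator is unchanged. For $j=2$, we have $S_0=2\ell^\circ$ and $e=|\ell_1-\ell_2|$, so that $\sum_i|\ell_i-\ell^\circ|\le C(e+|S-S_e|)$. For small $\theta$, the error is still $O(\rho_2^2)$. For $j=3$, the error is $O(n^{C\theta}\rho_3^3)$, which is $O(\rho_2^2)$ for small $\theta$ by (2.11). □

## 4. Applications to conditional entropies and distances

For smooth integrands above the elbow, the usual normal approximation for a regression estimator holds. This includes the range $m/(4+2a)<s<m/4$. There, by Lemma 4, no estimator from $k$ ideal draws has maximal risk of order $k^{-1/2}$.

Let $\sigma_v^2$ be the variance of $\partial_v\varphi(\mathbf f(Y))$ when $Y$ has density $f_v$. Let $W_{v,i}$ be the local polynomial weights at $x_v$ with radius $h=h_n$, computed from all but the first $\lfloor n/\log n\rfloor$ observations.

**THEOREM 3.** *Suppose that $\varphi\in C^4(I^p)$, $s>m/(4+2a)$, $nh^d\to\infty$ and $nh^{2\beta+d}\to0$. There is an estimator $\hat T$ such that, for every law in the model with $\sum_v\sigma_v^2>0$,*

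$$\Big(\sum_v\sigma_v^2\sum_iW_{v,i}^2\Big)^{-1/2}(\hat T-T)\ \to\ N(0,1)$$

*in distribution. The normalizing factor is of exact order $(nh^d)^{1/2}$ in probability.*

**PROOF.** Use (2.10) with $J=4$ and $\tilde\varphi=\varphi$. Compute the pilot and the terms of orders $2$ and $3$ from the first $\lfloor n/\log n\rfloor$ observations. Their error, together with the remainder, is $O_P(\rho_2^2\log n)$. By the condition on $s$, this is $o_P(\rho_1)$, and hence $o_P((nh^d)^{-1/2})$.

With $w_v=\partial_v\varphi(\tilde{\mathbf f})$, estimate the linear term by

$$\sum_v\Big\{\sum_iW_{v,i}w_v(Y_i)-\int w_v\tilde f_v\Big\}.$$

With probability tending to one, the weights satisfy (2.3) with $nh^d$ in place of $n\varepsilon_\ell^a$, and each window contains $O(nh^d)$ points. Since $\sum_iW_{v,i}=1$, we then have $\sum_iW_{v,i}^2\asymp(nh^d)^{-1}$.

Condition on the pilot and the covariates. The bias is $O(h^\beta)$. The windows are eventually disjoint, so the summands are independent, and each is $O((nh^d)^{-1})$. Moreover, $\tilde{\mathbf f}\to\mathbf f$ in $L^2$ in probability. The polynomials in (2.1) are uniformly bounded on the cube, so $f(\cdot|x)\to f_v$ uniformly as $x\to x_v$. Thus the variances of $w_v(Y_i)$ tend to $\sigma_v^2$ in probability, uniformly over the window. Lindeberg's theorem completes the proof. □

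**EXAMPLE 1** (Entropy and divergences). Corollary 1(i) applies to the entropy of $f_1$ and to $\int f_1^2$. It also applies to the Kullback–Leibler divergence and to the squared Hellinger and $L^2$ distances between $f_1$ and $f_2$. If $s=\beta$, the regression rate $n^{-\beta/(2\beta+d)}$ is attainable exactly when

$$m\le4\beta+2d.$$

In particular, it is always attainable for a real response. By comparison, the remainder $\rho_\infty^2$ of a first-order correction is $O(\rho_1)$ only when $m\le2\beta+d$. The mutual information between two blocks of $Y$ given $X=x_1$ is a signed sum of three entropies, so the same upper bound holds for it.

**EXAMPLE 2** (Nonsmooth distances). Let $\varphi(t_1,t_2)=|t_1-t_2|^\gamma$, where $\gamma>0$ is not an even integer. Then $\omega_j(u)\asymp u^\gamma$ for $j>\gamma$. By Theorem 1, $-\log R_n/\log n$ converges to (1.2). For the variational distance, $\gamma=1$ and the exponent is $1/q$. Estimating this single number is thus as hard, in exponent, as estimating both densities.

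**EXAMPLE 3** (Oscillating integrands). The higher moduli in Theorem 1 cannot be omitted. Let $p=1$ and $\varphi(t)=\cos(n^\alpha t)$, with $0<\alpha<1/q$. For large $n$ we have $\omega_j(u)\asymp(n^\alpha u)^j$ when $u\le n^{-\alpha}$. If $J$ is large, $\omega_J(\rho_\infty)$ is negligible against $\omega_1(\rho_1)$, and therefore

$$R_n\asymp\max_{j\ge1}n^{\,j\alpha-j/q_j}.$$

The sequence

$$\frac j{q_j}=\frac jq+\frac b{q^2}+\frac{b^2}{q^2(jq-b)}$$

is strictly convex. It increases from $j=2$ on, and its increments tend to $1/q$. So every $j\ge2$ is the unique maximizer for some interval of values of $\alpha$.

**EXAMPLE 4** (Comparing two conditional laws). Consider testing $f_1=f_2$ against $\delta:=\|f_1-f_2\|_2\ge\rho$. The minimax separation rate is $\rho_2=n^{-1/(2+d/\beta+m/(2s))}$.

For the upper bound, take a level with $\varepsilon_\ell\asymp\rho_2$. Form $\int(\hat f_1-\hat f_2)(\hat f_1'-\hat f_2')$, where $\hat f_v$ and $\hat f_v'$ estimate $f_v$ at this level from two different subsamples. By Lemma 1, on $\mathcal E$ its conditional bias for $\delta^2$ and its conditional standard deviation are both $O(\rho_2\delta+\rho_2^2)$. Chebyshev's inequality gives a test with arbitrarily small errors once $\rho/\rho_2$ and $n$ are large.

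For the lower bound, we use the random signs of Ingster (1987). Compare $f\equiv1$ with

$$1+\theta\rho_2\,\kappa\Big(\frac{x-x_2}{\rho_2^{1/\beta}}\Big)\sum_i\xi_i\bar\psi_i(y),$$

where the $\xi_i$ are independent signs on $M\asymp\rho_2^{-b}$ cells. Here $\delta\asymp\theta\rho_2$. By Lemma 3, the $\chi^2$-divergences of the cells sum to at most $CM(\theta^2n\rho_2^q)^2\le C\theta^4$. Hence the smallest possible sum of the two error probabilities tends to one as $\theta\to0$.
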